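# How Fast Do Adjacent Subgoals Explore? Tight Bounds for Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-conditioned hierarchical reinforcement learning (HRL) can be made more efficient by keeping subgoals within $k$ steps of the current state. This adjacency constraint is motivated by exploration, but its analysis has concerned the value of the optimal policy. We ask how long an agent that draws adjacent subgoals at random needs to visit all $n$ states. Uniform sampling can waste the whole benefit of the hierarchy: in planar grid mazes, its worst-case time to find a state is $\Theta(n^2)$ for every $k\le\sqrt{n/2}$. We show that weighting subgoals by the sizes of their own adjacent regions covers every maze in $O(n^2/k+nk\log n)$ steps. If a subgoal is replaced as soon as it is reached, a multiscale version needs only $O(n^2/k+n\log^3 n)$ steps, and this result extends to stochastic environments. Both bounds are optimal, including their logarithms, among stationary policies that are reversible or ignore state labels.

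## 1 Introduction

Goal-conditioned HRL addresses long tasks with sparse rewards by letting a high-level policy propose subgoals for a low-level policy to reach [2]. Experiments attribute much of its benefit to exploration [3]. However, the high-level action space is as large as the goal space, which makes it hard to search.

Zhang et al. [1] restrict this space to the $k$-step adjacent region of the current state. They study how much value the restriction loses, and they observe empirically that it improves exploration. Until a sparse reward is found, the high level has no signal to follow and must choose its subgoals blindly. This raises a question: *how fast do random adjacent subgoals explore, and how should they be drawn?*

We determine the worst-case answer up to constant factors. The intuition is that a round of $k$ steps could do the work of $k^2$ random actions. Uniform sampling loses this gain because it lingers where adjacent regions are large. Reweighting the subgoals recovers it.

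For mazes, the worst-case times in primitive steps are as follows.

| Subgoal distribution | A round ends | Time to find one state | Time to visit all states |
|---|---|---|---|
| Uniform, unconstrained | after $k$ steps | $2^{\Omega(n/k)}$ | $2^{\Omega(n/k)}$ |
| Uniform, adjacent (in $\mathbb Z^D$, $D\ge2$, $k^D\le n/2$) | after $k$ steps | $\Theta(n^2k^{D-2})$ | $\Omega(n^2k^{D-2})$ |
| Balanced | after $k$ steps | $\Theta(n^2/k+nk)$ | $\Theta(n^2/k+nk\log n)$ |
| Multiscale balanced | on arrival | $\Theta(n^2/k+n\log^2n)$ | $\Theta(n^2/k+n\log^3n)$ |

Relative to earlier work on random walks, our contributions are these:

- David and Feige [8] proved that a local degree rule covers every graph in $O(n^2)$ steps. This is the case $k=1$. We obtain the optimal bound for every $k$, using a new energy inequality that also applies to incomplete adjacency matrices.
- Guinard and Korman [10] proved that a walk with heavy-tailed jumps covers the *cycle* in time $O(n\log^3n)$. We attain this bound on *every* connected graph and extend it to stochastic Markov decision processes (MDPs).
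- We prove matching lower bounds. They show in particular that $n\log^3 n$ is optimal in the model of [10].

Section 2 gives preliminaries. Section 3 states the results, and Section 4 discusses implementation. Section 5 reviews related work, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

We consider a communicating MDP whose state space $\mathcal S$ has $n\ge2$ elements and also serves as the goal space. As in [1], the *shortest transition distance* $d(s,g)$ is the least expected time in which a policy can reach $g$ from $s$. It satisfies the triangle inequality. The average $k$-step adjacent region is
$$\mathcal G_{\rm A}(s,k)=\{g:d(s,g)\le k\}.$$
A *maze* is a deterministic MDP in which the agent may stay still or cross an edge of a connected undirected graph. The graph is arbitrary unless stated otherwise.

As in the analysis of [1], the low level reaches subgoals optimally. At the start of each *round*, a stationary high-level policy draws a subgoal $g\sim\pi(\cdot\mid s)$. We consider two protocols.

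- **Fixed period** [1]. Each round lasts $k$ steps, and the agent waits if it arrives early. We analyze this protocol in mazes.
- **Termination on arrival** [2]. The round ends when $g$ is reached, so its mean duration is $d(s,g)$.

The hitting time $T_{\rm hit}$ is the expected time to visit a target state, maximized over starts and targets. The cover time $T_{\rm cov}$ is the expected time to visit all states, maximized over starts. Time is counted in primitive steps, up to the end of the round in which the visit occurs. Our upper bounds hold even if only the endpoints of rounds count as visits. Our lower bounds hold even if all states passed on the way count.

A policy is *reversible* if $\pi(g\mid s)=c(s,g)/c(s)$, where the conductances $c(s,g)\ge 0$ are symmetric and $c(s)=\sum_g c(s,g)$. The energy and effective resistance of this network are
$$\mathcal E(f)=\frac12\sum_{x,y}c(x,y)(f(x)-f(y))^2,\qquad R(x,y)=\sup_f\frac{(f(x)-f(y))^2}{\mathcal E(f)}.$$
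The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 3 Formulation and Theoretical Analysis

An *adjacency relation* is a reflexive symmetric relation $\sim$ on $\mathcal S$. We write $N(s)=|\{g:g\sim s\}|$. The main example is
$$s\sim_r g\iff \max\{d(s,g),d(g,s)\}\le r .$$
Every $g\sim_k s$ belongs to $\mathcal G_{\rm A}(s,k)$, and in a maze the converse holds.

**Definition 1 (Balanced policy).** The balanced policy of $\sim$ is the reversible policy with conductances
$$c(s,g)=\Big(\frac1{N(s)}+\frac1{N(g)}\Big)\mathbf 1[s\sim g].\tag{1}$$

These conductances sum to $2n$. Up to constant factors and loops, (1) is the minimum-degree rule of [7], applied to the adjacency relation in place of the transition graph.

### 3.1 Analysis on Deterministic MDPs

We begin with uniform sampling, with and without the constraint.

**Theorem 1.** *Consider mazes with fixed period $k\le n$.*

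*(a) In a corridor of $n\ge16k$ states, uniform subgoals from $\mathcal S$ give $T_{\rm hit}\ge k(2^{n/(4k)-1}-1)$.*

*(b) In every maze, uniform subgoals from $\mathcal G_{\rm A}(s,k)$ give $T_{\rm hit}\lesssim\bar N\,(n+n^2/k^2)$, where $\bar N$ is the average size of an adjacent region.*

*(c) Fix $D\ge2$ and let $k^D\le n/2$. The worst-case hitting time of the policy in (b), over mazes that are subgraphs of $\mathbb Z^D$, is $\Theta_D(n^2k^{D-2})$.*

*Proof.* See Appendix A.5.

In a corridor, the constraint thus reduces exponential time to $O(n^2/k+nk)$. However, increasing $k$ gains nothing in the worst planar grid maze, and it is harmful in three dimensions.

To analyze the balanced policy, we isolate the property of $k$-step adjacency that produces a gain. A *clique* is a set of pairwise adjacent states.

**Definition 2 (Linked relation).** For $2\le q\le n$, an adjacency relation is *$q$-linked* if $\mathcal S$ is covered by a sequence of $q$-element cliques $K_1,K_2,\dots$ with $|K_i\setminus K_{i+1}|\le1$.

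Adding adjacent pairs preserves this property.

**Lemma 1.** *(a) If $\sim_L$ is connected and $r\ge L$, then $\sim_r$ is $q$-linked with $q=\min\{n,\lfloor r/L\rfloor+1\}$.*

*(b) Suppose a trajectory of at least $k$ steps visits every state, and any $k+1$ consecutive positions contain at least $q\ge2$ distinct states. Then the relation "visited at most $k$ steps apart" is $q$-linked.*

*Proof.* See Appendix A.2.

The next lemma is the main technical step. It assumes nothing about the sizes or shapes of adjacent regions.

**Lemma 2.** *Let $\mathcal E$ be the energy of the conductances (1) for a $q$-linked relation. Suppose $f:\mathcal S\to[0,1]$ equals $1$ on at least $p\ge1$ states and is nonzero on $M\le n/2$ states. Then*
$$\mathcal E(f)\gtrsim\min\{p,\ q^2/M\}.$$

*Proof.* See Appendix A.3.

**Theorem 2.** *Let $\sim$ be $q$-linked, with $d(s,g)\le k$ whenever $s\sim g$. Under either protocol, its balanced policy satisfies*
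$$T_{\rm hit}\lesssim kn\Big(1+\frac n{q^2}\Big),\qquad T_{\rm cov}\lesssim kn\Big(\log n+\frac n{q^2}\Big).$$
*In particular, the balanced policy of $\sim_k$ in any maze has $T_{\rm hit}\lesssim n^2/k+nk$ and $T_{\rm cov}\lesssim n^2/k+nk\log n$.*

*Proof.* See Appendix A.6.

The two terms pull $k$ in opposite directions. The cover bound is smallest at $k\approx\sqrt{n/\log n}$, where it is $O(n^{3/2}\sqrt{\log n})$.

### 3.2 Analysis on Stochastic MDPs

We now turn to general communicating MDPs with termination on arrival. Nearby subgoals become cheap under this protocol, so it pays to mix several radii. Noise and asymmetry enter the bounds through a single parameter.

**Definition 3 (Return scale).** The return scale $L$ is the least $r$ for which $\sim_r$ is connected.

A maze has $L=1$. Suppose each action in a maze is replaced by a random one with probability $\varepsilon<1/2$. Following shortest paths still reduces the graph distance by at least $1-2\varepsilon$ per step in expectation, so $L\le1/(1-2\varepsilon)$. The Maze task of [1] therefore has $L\le2$.

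For $k\ge L$, let $J=\lfloor\log_2\min\{k/L,n\}\rfloor$, and let $c_j$ be the conductances (1) of $\sim_{2^jL}$. The *multiscale balanced policy* has conductances
$$c=2^{-J}c_J+\frac1{J+1}\sum_{j=0}^J2^{-j}c_j.\tag{2}$$
All its subgoals lie in $\mathcal G_{\rm A}(s,k)$. The weights $2^{-j}$ are those of the Weierstrassian walk on the cycle [9, 10].

**Theorem 3.** *In every communicating MDP with return scale $L\le k$, under termination on arrival, the multiscale balanced policy satisfies*
$$T_{\rm hit}\lesssim \frac{L^2n^2}k+Ln\log^2n,\qquad T_{\rm cov}\lesssim\frac{L^2n^2}k+Ln\log^3n .$$

*Proof.* See Appendix A.7.

### 3.3 Lower Bounds

A policy is *label-invariant* if $\pi(\sigma g\mid\sigma s)=\pi(g\mid s)$ for every permutation $\sigma$ of $\mathcal S$ that preserves $d$. This includes every rule defined solely from unlabeled distances or adjacency matrices. We call a stationary policy *undirected* if it is reversible or label-invariant. The balanced and multiscale policies of the relations $\sim_r$ are both.

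Some such restriction is necessary. The cube of a connected graph with at least three vertices is Hamiltonian [18], so a planner with the whole map and $k\ge3$ can encode a fixed tour in a stationary policy.

**Theorem 4.** *For every sufficiently large even $n$ and all $1\le L\le k$, there is an $n$-state MDP with return scale $L$ with the following property. Every undirected policy with subgoals in $\mathcal G_{\rm A}(s,k)$ satisfies, under termination on arrival,*
$$T_{\rm hit}\gtrsim \frac{L^2n^2}k+Ln\log^2n,\qquad T_{\rm cov}\gtrsim\frac{L^2n^2}k+Ln\log^3n .$$
*For $L=1$ the MDP is a maze, and with fixed period every such policy satisfies*
$$T_{\rm hit}\gtrsim n^2/k+nk,\qquad T_{\rm cov}\gtrsim n^2/k+nk\log n.$$

*Proof.* See Appendix A.8.

Thus the maze bounds of Theorem 2 and the bounds of Theorem 3 are optimal in all their parameters. This holds even against undirected policies designed for the particular environment.

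## 4 HRL with Balanced Subgoal Sampling

The HRAC algorithm of [1] records which pairs of states have occurred within $k$ steps of each other. The balanced policy needs only this matrix and its row sums. An exploratory round is as follows.

1. Read the row of the current state $s$.
2. Give each marked state $g$ the weight $1/N(s)+1/N(g)$.
3. Sample $g$ in proportion to these weights and pass it to the low level.

The multiscale policy uses one such matrix for each radius in (2).

*The matrix need not have converged.* In a maze, suppose it was built from a trajectory in which every window of $k+1$ positions contains $q$ distinct states. Lemma 1(b) and Theorem 2 then apply to the recorded states. Adding further correct entries among these states preserves the guarantee.

*Metropolis reweighting does not suffice.* The usual correction to uniform sampling accepts a proposal $g$ with probability $\min\{1,N(s)/N(g)\}$. For $k=1$ it has the optimal worst-case hitting time $O(n^2)$ [6], but it can gain nothing from a longer fixed period.

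To see this, take a path $v_0,\dots,v_k$ and attach $n-k-1\ge1$ leaves to $v_0$. The Metropolis conductance between distinct adjacent states is $1/\max\{N(s),N(g)\}$, and the total including loops is $n$. Each of $v_0,\dots,v_{k-1}$ has $N=n$, so the total conductance leaving $v_k$ is $k/n$. By the commute identity (F1) below, a round trip between $v_k$ and an attached leaf takes at least $kn\cdot n/k=n^2$ steps in expectation.

## 5 Related Work

Exploration is a recurring motivation for temporal abstraction. Nachum et al. [3] study its role experimentally. Jinnai et al. [4] construct options from a graph Laplacian to reduce a bound on cover time. Dabney et al. [11] repeat actions for heavy-tailed durations. We take the high-level action set from [1] and determine the best worst-case rates for sampling from it.

Local rules for nearest-neighbor walks were developed by Ikeda et al. [5], Nonaka et al. [6] and Abdullah et al. [7]. David and Feige [8] proved the optimal $O(n^2)$ cover time. Applied to $\sim_k$, their theorem gives $O(n^2)$ rounds, whereas Theorem 2 gives $O(n^2/k^2+n\log n)$ rounds. Their proof bounds the cyclic cover time, which is $\Omega(n^2)$ for every reversible chain, so it cannot yield this improvement. Bukh and Dubroff [12] speed up walks by history-dependent steering, which is a different model.

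Boczkowski et al. [9] and Guinard and Korman [10] study jumps on a cycle, charging each jump its length and counting only its endpoint. The latter prove the $O(n\log^3n)$ upper bound and an $\Omega(n^2/k)$ lower bound for maximum jump length $k$. Their lower bounds leave logarithmic factors open. Step 1 of Appendix A.8 applies directly to their model and gives $\Omega(n\log^3n)$. Long-range walks on general networks appear in [13, 14]. We know of no earlier near-linear bound for such walks that holds on all graphs when travel time is charged.

Our passage from resistances to cover times uses the theorem of Ding, Lee and Peres [15], whose work also uses Foster's identity to study resistance geometry. The entropy upper bound in (F2) goes back to Barlow et al. [16].

## 6 Conclusion

The exploration benefit of the adjacency constraint depends on how the adjacent region is sampled. Uniform sampling can gain nothing over primitive random actions. Sampling weighted by region sizes attains the optimal worst-case rates for undirected exploration.

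These results are theoretical and assume an optimal low level and available adjacency information. We have not analyzed the cost of learning either. Stochastic MDPs with a fixed period, where a round may end before its subgoal is reached, also remain open.

## Appendix A: Proofs of Theorems

### A.1 Cited Results

Consider an irreducible finite chain with symmetric conductances $c$, loops allowed. Suppose a transition from $x$ has mean duration $\tau(x)>0$ given the past. Put $W=\sum_xc(x)\tau(x)$. Let $P(\rho)$ be the largest size of a set whose pairwise resistances are all at least $\rho$.

**(F1) Commute identity** [17]. The expected duration of a trip from $x$ to $y$ and back is $W R(x,y)$.

**(F2) Cover time** ([15, Theorem 1.9], with the Sudakov and Dudley inequalities). The cover time $t_{\rm cov}$ of the chain satisfies
$$W\sup_{\rho>0}\rho\log P(\rho)\ \lesssim\ t_{\rm cov}\ \lesssim\ W\Big(\int_0^\infty\sqrt{\log P(u^2)}\,du\Big)^2 .$$

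**(F3) Network reduction and Foster's identity** [15, 17]. The chain watched on a subset $X$ has symmetric conductances $\tilde c$ with $\tilde c(x)=c(x)$, and the same resistances on $X$. The energy of a function on $X$ equals that of its harmonic extension to the original network. Moreover,
$$\sum_{\{x,y\}\subseteq X}\tilde c(x,y)R(x,y)=|X|-1.$$

Facts (F1) and (F2) are usually stated for $\tau\equiv1$. For general $\tau$, rescale time so that $\tau\ge1$, and add a loop of conductance $c(x)(\tau(x)-1)$ at each $x$. An original transition from $x$ then takes $\tau(x)$ steps on average. The total conductance becomes $W$, and resistances are unchanged.

### A.2 Proof of Lemma 1

Given a sequence that visits every state, let $K_t$ be the $q$ most recently visited distinct states at time $t$. Start at the first time when $q$ states have been seen. These sets cover $\mathcal S$, and consecutive ones differ by at most one exchange. It remains to check that they are cliques.

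(a) Use a walk in the graph $\sim_L$ that visits every state. Each $K_t$ is the vertex set of a stretch of this walk, so it is connected in $\sim_L$. Any two of its states are joined by at most $q-1$ edges. Their distance in either direction is therefore at most $(q-1)L\le r$.

(b) Use the given trajectory. Each $K_t$ lies in a window of $k+1$ consecutive positions. ∎

### A.3 Proof of Lemma 2

We have $\mathcal E(f)=\sum_xe(x)$, where
$$e(x)=\frac1{N(x)}\sum_{y\sim x}(f(x)-f(y))^2.$$
Suppose at least $u$ neighbors $y$ of $x$ satisfy $|f(y)-f(x)|\ge\delta$, and at most $w$ states in all of $\mathcal S$ satisfy $|f(y)-f(x)|<\delta$. The former make up at least a fraction $u/(u+w)$ of the neighbors of $x$, so
$$e(x)\ge\delta^2\frac u{u+w}.\tag{3}$$

If fewer than $q/2$ states have $f>7/8$, then $N(x)\ge q$ and (3) give $e(x)\ge1/128$ whenever $f(x)=1$. Hence $\mathcal E(f)\ge p/128$, and we are done. Assume from now on that at least $q/2$ states have $f>7/8$. In particular, $q\le2M$.

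Call a set $\mathcal P$ of adjacent ordered pairs $(z,y)$ *steep* if each pair has $f(z)-f(y)\ge1/8$ and each $z$ is the first entry of $u_z\le q$ pairs. For such a $z$, every value at distance less than $1/8$ from $f(z)$ is positive. We may thus take $w=M$ in (3), which gives
$$\mathcal E(f)\ge\sum_z\frac{u_z}{64(u_z+M)}\ge\frac{|\mathcal P|}{192M}.\tag{4}$$

Let $K_1,K_2,\dots$ be the cliques of Definition 2. Put $h=\lfloor q/2\rfloor$ and $b=\lceil h/2\rceil\ge q/6$.

**Case 1: every $K_i$ has fewer than $h$ states with $f>3/4$.** For each $z$ with $f(z)>7/8$, choose a clique $K_i$ containing it. Pair $z$ with the members of that clique where $f\le3/4$. This gives a steep set of size at least $q^2/4$, and (4) finishes the proof.

**Case 2: every $K_i$ has more than $h$ states with $f>1/4$.** At least $n/2\ge q/2$ states have $f=0$. Choose $\lceil q/2\rceil$ of them. Pair each one, as second entry, with the states where $f>1/4$ in a clique $K_i$ containing it. This again gives a steep set of size at least $q^2/4$.

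**Case 3: neither of the above holds.** Take any $t\in(1/4,3/4)$ that is not a value of $f$. The number of states of $K_i$ with $f>t$ is at least $h$ for some $i$ and at most $h$ for some $i$. It changes by at most one between consecutive cliques. Some clique $K$ therefore has exactly $h$ states above $t$ and $q-h\ge h$ states below $t$.

Let $\delta_t>0$ be the $b$-th smallest of the numbers $|f(z)-t|$, $z\in K$. On each side of $t$, at least $h-(b-1)\ge b$ states of $K$ have $|f-t|\ge\delta_t$. If $\delta_t\ge1/16$ for some $t$, these states give a steep set of size at least $b^2$, and (4) finishes the proof.

Otherwise, every interval $I_t=(t-2\delta_t,t+2\delta_t)$ lies in $(1/8,7/8)$. Let $M_t\ge b$ be the number of states with values in $I_t$. Consider one of the $b$ states $z\in K$ whose values are closest to $t$. It has at least $b$ neighbors on the opposite side of $t$ whose values differ from $f(z)$ by at least $\delta_t$. Every value at distance less than $\delta_t$ from $f(z)$ lies in $I_t$. By (3),
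$$\sum_{z:f(z)\in I_t}e(z)\ \ge\ b\cdot\frac{\delta_t^2\,b}{b+M_t}\ \ge\ \frac{b^2\delta_t^2}{2M_t}.$$

The intervals $I_t$ cover $(1/4,3/4)$ except for finitely many points. By the Vitali covering lemma, some disjoint subfamily has total length at least $1/10$. For this subfamily, $\sum\delta_t\ge1/40$ and $\sum M_t\le M$. The Cauchy–Schwarz inequality gives
$$\mathcal E(f)\ge\frac{b^2}2\sum\frac{\delta_t^2}{M_t}\ge\frac{b^2}{3200M}\gtrsim\frac{q^2}M.\qquad∎$$

### A.4 From Energy to Cover Time

**Lemma 3.** *In the setting of A.1, suppose the chain has $n$ states. Suppose also that*
$$\mathcal E(f)\ge\frac1{\alpha+\beta M}$$
*for every $f$ with values in $[0,1]$, maximum $1$ and support size $M\le n/2$. Then all hitting times are $O(W(\alpha+\beta n))$, and the cover time is $O(W(\alpha\log n+\beta n))$.*

*Proof.* Let $X$ consist of $m\ge2$ states with pairwise resistances at least $\rho$. For $x\in X$, let $h_x(v)$ be the probability that the chain started at $v$ first hits $X$ at $x$. This is the harmonic extension of the indicator of $x$. By (F3),
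$$\sum_{x\in X}\mathcal E(h_x)=2\sum_{\{x,y\}\subseteq X,\ x\ne y}\tilde c(x,y)\le\frac{2m}\rho .$$

The function $f_x=\max\{2h_x-1,0\}$ has maximum $1$ and satisfies $\mathcal E(f_x)\le4\mathcal E(h_x)$. Since $\sum_xh_x=1$, these functions have disjoint supports. Let $M_x$ be the support sizes. At most one exceeds $n/2$. Summing over the other $m'\ge m/2$ functions and using Cauchy–Schwarz,
$$\frac{8m}\rho\ \ge\ \sum\frac1{\alpha+\beta M_x}\ \ge\ \frac{m'}{\alpha+\beta n/m'}\ \ge\ \frac{m/2}{\alpha+2\beta n/m}.$$
Thus $\rho\le16(\alpha+2\beta n/m)$.

Taking $m=2$ bounds every resistance by $16(\alpha+\beta n)$, and (F1) bounds the hitting times.

For $\rho\ge32\alpha$, the same inequality gives $P(\rho)\le\max\{1,64\beta n/\rho\}$. Also $P(\rho)\le n$ for all $\rho$. The integral in (F2) is therefore at most
$$\sqrt{32\alpha\log n}+\int_0^{8\sqrt{\beta n}}\sqrt{\log(64\beta n/u^2)}\,du\ \lesssim\ \sqrt{\alpha\log n}+\sqrt{\beta n}.\qquad∎$$

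### A.5 Proof of Theorem 1

(a) Number the corridor $1,\dots,n$. Put $\Phi(x)=2^{x/k}$ and $\Lambda=2^{3n/(4k)+1}$.

From $x\ge3n/4$, the agent moves exactly $k$ steps left with probability $(x-k)/n\ge11/16$. Otherwise it moves at most $k$ steps right. Since $\frac{11}{16}\cdot\frac12+\frac5{16}\cdot2<1$, the round does not increase $\Phi$ in expectation. From $x<3n/4$, the next value of $\Phi$ is at most $\Lambda$.

Hence $\Phi(X_i)-i\Lambda$ is a supermartingale, where $X_i$ is the position after round $i$. Start at $1$, and let $\sigma$ be the first round that visits $n$. This round also ends at $n$. Optional stopping gives $2^{n/k}\le\Lambda(1+\mathbb E\sigma)$, which proves the claim.

(b) Uniform sampling has unit conductances on adjacent pairs, so $W=kn\bar N$. By Lemma 1, $\sim_k$ is $q$-linked with $q\ge k$. The energy is $\frac12\sum_xN(x)e(x)\ge\frac q2\sum_xe(x)$. Lemma 2 therefore allows $\alpha\lesssim1/k$ and $\beta\lesssim1/k^3$ in Lemma 3, which gives the claim.

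(c) The upper bound follows from (b), because $\bar N\le(2k+1)^D$ and $k^2\le n$.

For the lower bound, take a cubical room of side $\lfloor(n/2)^{1/D}\rfloor\ge k$. Attach one dead-end state $x$ to a face. Use the remaining states, at least $n/2-1$ of them, for a straight corridor from the opposite face, with tip $y$. The room has $\Omega_D(n)$ states, each with at least $(k/D)^D$ adjacent states. Thus $W=\Omega_D(nk^{D+1})$.

Let $f=\max\{j-k,0\}$ at depth $j$ in the corridor, and $f=0$ elsewhere. At most $nk$ unordered adjacent pairs have different values, and each difference is at most $k$. Hence $\mathcal E(f)\le nk^3$. For large $n$ we have $f(y)-f(x)\gtrsim n$, so $R(x,y)\gtrsim n/k^3$.

Both $x$ and $y$ are dead ends, so they are entered only when chosen as subgoals. By (F1), $T_{\rm hit}\ge WR(x,y)/2=\Omega_D(n^2k^{D-2})$. ∎

### A.6 Proof of Theorem 2

Every round reaches its subgoal and has mean duration at most $k$, so $W\le2nk$. Lemma 2 with $p=1$ allows $\alpha\lesssim1$ and $\beta\lesssim q^{-2}$ in Lemma 3. This proves the general bounds. For $\sim_k$ in a maze, Lemma 1(a) gives $q=\min\{n,k+1\}$. ∎

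### A.7 Proof of Theorem 3

Each $c_j$ sums to $2n$ and is supported on pairs at distance at most $2^jL$. By (2),
$$W=\sum_{s,g}c(s,g)\,d(s,g)\le4nL.$$
Write $\mathcal E_j$ for the energy of $c_j$. By Lemma 1, $\sim_{2^jL}$ is $q$-linked with $q\ge2^j$. In particular, each of its adjacent regions has at least $2^j$ states.

Let $f$ be as in Lemma 3. Let $a_i$ be its $2^i$-th largest value, counted with multiplicity, so that $a_0=1$. Put $I=\max\{J-1,0\}$.

For $0\le i<I$, fewer than $2^{i+1}$ states have $f>a_{i+1}$. Thus $f\le a_{i+1}$ on at least half of every adjacent region at scale $i+2$. Summing over the $2^i$ states with the largest values gives
$$\mathcal E_{i+2}(f)\ge2^{i-1}(a_i-a_{i+1})^2.$$
By (2) and Cauchy–Schwarz,
$$\mathcal E(f)\ge\frac1{8(J+1)}\sum_{i<I}(a_i-a_{i+1})^2\ge\frac{(1-a_I)^2}{8(J+1)^2}.$$
If $a_I\le1/2$, this gives $\mathcal E(f)\gtrsim(J+1)^{-2}$.

Otherwise, $\tilde f=\min\{2f,1\}$ equals $1$ on at least $2^I\ge2^{J-1}$ states and has the same support as $f$. Lemma 2 gives
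$$\mathcal E(f)\ge2^{-J}\mathcal E_J(f)\ge2^{-J-2}\mathcal E_J(\tilde f)\gtrsim\min\{1,\,2^J/M\}.$$

Lemma 3 therefore applies with $\alpha\lesssim\log^2n$ and $\beta\lesssim2^{-J}\lesssim L/k+1/n$. Together with $W\le4nL$, this proves both bounds. ∎

### A.8 Proof of Theorem 4

Let $m=n/2$. Take a ring $\mathbb Z_m$ and attach one dead-end state, an *alcove*, to each ring state. Every move succeeds with probability $1/L$ and otherwise leaves the agent in place. Then $d$ is $L$ times the graph distance, and the return scale is $L$. The low level enters an alcove only when it is the subgoal. Write $|x|$ for the distance from $x$ to $0$ in $\mathbb Z_m$.

We may assume that $T_{\rm hit}<\infty$. An *excursion* starts at an alcove and lasts until the next round that ends at an alcove. The endpoints of successive excursions form an irreducible chain on $\mathbb Z_m$.

This chain is reversible. For a reversible policy, this follows from (F3), applied to the component containing the alcoves. For a label-invariant policy, the chain is invariant under rotations and reflections, so its transition matrix is symmetric.

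Consider an excursion started from the stationary distribution of this chain. Let $U,V$ be its endpoints and $\tau$ its mean duration. With conductances $\Pr(U=x,V=y)$, we have
$$W=\tau,\qquad\mathcal E(f)=\tfrac12\mathbb E(f(U)-f(V))^2,\qquad \mathbb E|U-V|\le\tau/L .$$
The hitting and cover times of this timed chain are lower bounds on $T_{\rm hit}$ and $T_{\rm cov}$.

**Step 1: the terms $Ln\log^2n$ and $Ln\log^3n$.** Let $\phi(x)=\log(1+|x|)$. We claim that for $1\le\ell\le m/2$,
$$\sum_{x\in\mathbb Z_m}(\phi(x+\ell)-\phi(x))^2\lesssim\ell.\tag{5}$$
For $|x|>2\ell$, the difference is at most $2\ell/|x|$ in absolute value, so these terms sum to $O(\ell)$. For $|x|\le2\ell$, both values are at most $\log(1+3\ell)$. These terms sum to at most
$$2\sum_{|x|\le3\ell}\log^2\frac{1+3\ell}{1+|x|}\le4(1+3\ell)\int_0^1\log^2u\,du\lesssim\ell.$$

By (5),
$$\sum_z\mathcal E(\phi(\cdot-z))\lesssim\mathbb E|U-V|\le\tau/L.$$
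At least half of the centers $z$ therefore satisfy $\mathcal E(\phi(\cdot-z))\lesssim\tau/(Lm)$. For each such $z$ and every $y$,
$$\tau R(z,y)\gtrsim Lm\log^2(1+|z-y|).$$
Choose greedily $\Omega(\sqrt m)$ of these centers at pairwise distance at least $\sqrt m$. Then (F1) gives $T_{\rm hit}\gtrsim Lm\log^2m$, and (F2) gives $T_{\rm cov}\gtrsim Lm\log^3m$.

**Step 2: the term $L^2n^2/k$.** Let $\xi_1,\xi_2,\dots$ be the signed shortest ring displacements of the rounds in the excursion. Give an antipodal displacement a fair random sign. A round from $s$ to $g$ has $|\xi|\le d(s,g)/L\le k/L$, so
$$\mathbb E\sum_i\xi_i^2\le k\tau/L^2.$$
We claim that $f(x)=|x|$ has energy at most $\frac12\mathbb E\sum_i\xi_i^2$.

For a label-invariant policy, reflection about the current position makes each $\xi_i$ symmetric given the past. The partial sums form a martingale. By optional stopping and Fatou's lemma,
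$$\mathbb E|U-V|^2\le\mathbb E\Big(\sum_i\xi_i\Big)^2\le\mathbb E\sum_i\xi_i^2.$$
This proves the claim in that case.

For a reversible policy, scale its conductances so that the alcoves have total weight one. By the cycle formula for stationary measures, $c(s,g)$ is then the expected number of rounds from $s$ to $g$ in the excursion. Extend $f$ to ring states by their position. This extension has energy at most $\frac12\mathbb E\sum_i\xi_i^2$. The harmonic extension has no larger energy, so (F3) proves the claim.

In both cases, (F1) gives
$$T_{\rm cov}\ge T_{\rm hit}\ge\frac\tau2R(0,\lfloor m/2\rfloor)\ge\frac{L^2\lfloor m/2\rfloor^2}k.$$
This step holds under both protocols.

**Step 3: the terms $nk$ and $nk\log n$.** With fixed period, $\tau\ge k$. At least half of the alcoves $z$ satisfy $\Pr(U=z)\le2/m$. The indicator of such a $z$ has energy at most $2/m$, so $R(z,y)\ge m/2$ for every $y\ne z$. Now (F1) gives $T_{\rm hit}\gtrsim km$, and (F2) gives $T_{\rm cov}\gtrsim km\log m$.

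Steps 1 and 2 prove the bounds for termination on arrival. Steps 2 and 3 prove those for fixed period. ∎
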